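# Model-free Variable Screening by Reweighting: Overlap Replaces Independence at Almost Every Position of a Discrete Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free screening methods leave the link between the response and the predictors unspecified, but they rely on strong assumptions about the predictors. The weighted leverage score of Zhong, Liu and Zeng (2021), for example, is justified for elliptical designs with a spiked covariance. In this article, we replace the linear whitening behind that score by a reweighting of the design entries. We require only that a true predictor be discrete and have overlap, meaning that each of its values has probability bounded below given the preceding predictors. The link, the rest of the design and any hidden confounders are arbitrary and unknown.

We estimate, to accuracy $\tau$, the distribution that the sliced response would have if the predictor were assigned at random. With the link held fixed, the failure probability *summed over all positions with overlap* is at most $C(\tau^{-2}+pe^{-cn\tau^2})$. A lower bound for binary variables matches this up to the constants. The second term is present even in a randomized experiment, so dependence and confounding cost only order $\tau^{-2}$ positions, however large $p$ is. This yields screening with optimal sample size and model size. The optimal weights take exponential time. A polynomial-time method loses a factor $\log p$ in sample size when the root mean square effect is $O(\tau)$.

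We also treat a fixed link on a random support, with no hidden confounder and with overlap given all other predictors. If stepwise search with $k$ variables at a time succeeds for this link under every independent design, then under every such dependent design its support can be recovered, with any prescribed probability below one, from $O(\log p)$ observations in time $O(p^{2k}\log p)$.

## 1 Introduction

When the number of predictors $p$ far exceeds the sample size $n$, regression analysis usually begins with a screening step. The marginal methods of Fan and Lv (2008), Zhu et al. (2011) and Li, Zhong and Zhu (2012) are natural when the predictors are independent. Under dependence, a true predictor may have no marginal association with the response, while many redundant predictors have a strong one. Forward regression (Wang, 2009) and sparse sliced inverse regression (Lin, Zhao and Liu, 2019) address this difficulty under eigenvalue conditions, together with a linear model or the linearity condition of Li (1991). Factor-adjusted screening, as in Xu et al. (2026), uses a factor model for the design.

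Zhong, Liu and Zeng (2021) proposed an approach based on the singular value decomposition $\mathbf X\approx\mathbf U\boldsymbol\Lambda\mathbf V^T$. Their weighted leverage score is a weighted sum of the squared slice means of a column of $\mathbf U\mathbf V^T$. It can be read as an attempt to make the predictors behave as if they were independent, and then to screen them marginally. Their theory requires an elliptical design, a spiked covariance, and true coefficients that dominate the correlation with redundant predictors. They identify the design condition as the essential one. This raises the question of how much independence can be manufactured from an unknown design when $n$ is only of order $\log p$.

Two earlier results suggest asking this question for most models instead of all models. Hall and Li (1993) showed that the linearity condition holds approximately for most directions. Their directions are dense, so the result does not cover variable selection. Chandrasekaran, Meka and Stavropoulos (2025), the closest work to ours, showed that sparse linear regression is tractable for essentially any design when the support is random. Their result concerns prediction in a linear model. Unlike ours, it needs no overlap and lets the coefficients depend on the support.

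A related literature uses the presence of many predictors to remove hidden confounding (Wang and Blei, 2019; Ćevid, Bühlmann and Meinshausen, 2020; Grimmer, Knox and Stewart, 2020). Its guarantees rest on linear or factor structure, and D'Amour (2019) showed that effects are not identified in general.

Our methodological contribution is a reweighting that does not estimate the design distribution. It combines inverse probability weighting (Horvitz and Thompson, 1952) with defensive forecasting (Vovk, Takemura and Shafer, 2005; Perdomo and Recht, 2025). As in Athey, Imbens and Wager (2018), the weights are chosen for balance. We balance the reweighted columns *against one another*. No vector, observed or not, can then be out of balance with many of them.

Our theoretical contribution, for discrete predictors with overlap, has three parts.

1. For arbitrary links and hidden confounders, we determine the price of dependence. At accuracy $\tau$, it is of order $\tau^{-2}$ exceptional positions.
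2. For a fixed link on a random support, with no hidden confounder and overlap given all other predictors, we show that dependence does not raise the order of the interactions that must be searched.
3. We give polynomial-time methods that are optimal up to logarithms in two settings: estimation on average over positions, when all positions have overlap, and screening of effects whose root mean square is comparable to their mean.

Section 2 introduces the model and the method. Section 3 states the main results, and Section 4 treats computation and continuous predictors. Section 5 is a discussion. The article is theoretical, and the proofs are collected in the Supplementary Material.

## 2 Model-free variable screening using reweighted columns

### 2.1 Model-free regression with an unknown position

Let $x=(x_1,\dots,x_p)^T$ be the predictors. Let $w$ be any random element, called the *background*, with any joint law with $x$. It may contain other predictors, latent factors or unmeasured confounders. For a position $t$, let $P_t$ denote the model
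$$y=f(x_t,w,\epsilon),\tag{1}$$
where $f$ is an unknown measurable link and $\epsilon$ is independent of $(x,w)$. We observe $n$ independent copies of $(x,y)$.

The link and the law of $(x,w)$ are the same for every $t$. Only the column that supplies the first argument changes. The general index model $y=g(\beta_1^Tx,\dots,\beta_d^Tx,\epsilon)$ has this form for each true predictor, with $w$ collecting the other true predictors. We do not assume sparsity.

Suppose that $x_t$ takes values in a set $\mathcal X$ of $q\ge2$ levels. Fix slices $S_1,\dots,S_h$ of the response, and for $u\in\mathcal X$ define
$$\mu_{u\ell}(w)=P\{f(u,w,\epsilon)\in S_\ell\mid w\},\qquad \theta_{u\ell}=E\mu_{u\ell}(w).$$
If $x_t$ were independent of $w$, then $\theta_{u\ell}$ would equal $P(y\in S_\ell\mid x_t=u)$. Thus $\theta$ is the table that marginal screening would see in a randomized experiment. We measure the mean effect and the root mean square effect by
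$$\delta=\max_{u,u',\ell}|\theta_{u\ell}-\theta_{u'\ell}|,\qquad 
\sigma^2=E\max_{u,u',\ell}|\mu_{u\ell}(w)-\mu_{u'\ell}(w)|^2 .$$

### 2.2 From whitening to reweighting

The matrix $\mathbf U\mathbf V^T$ has operator norm one, so few of its columns can be strongly correlated with a given vector. We wish to keep this property. Linear whitening, however, can erase the signal at half of all positions.

**Example.** Let $w$ be Bernoulli with mean $1/13$. Let the predictors be $a_1,a_1b_1,a_2,a_2b_2,\dots$, where the $a_j$ are independent fair signs, independent of everything else. Given $w=0$, let $b_j=1$. Given $w=1$, let the $b_j$ be independent and uniform on $\{0,4\}$.

The covariance $\Sigma$ is block diagonal, with blocks $\frac1{13}\begin{pmatrix}13&14\\14&20\end{pmatrix}$. The coordinate of $\Sigma^{-1/2}x$ belonging to $a_j$ is proportional to $a_j(2-b_j)$. If $y=wa_j$, this coordinate has conditional mean zero given $y$. The population weighted leverage score of the true predictor is therefore zero for every $j$, although $\delta=1/13$.

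We use weights instead. Write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|$, and write $\bar a$ for the mean of $a$. For each column $j$ and level $u$, choose weights $W_{ju}\in\mathbb R^n$ that vanish on the rows where $x_{ij}\ne u$. Put $R_{ju}=W_{ju}-1$. With $Y_\ell$ the indicator vector of slice $\ell$, define
$$\hat\theta_{ju\ell}=\bar Y_\ell+\langle Y_\ell,R_{ju}\rangle .\tag{2}$$
The slice means of $R_{ju}$ now play the role of the slice means of $\mathbf U\mathbf V^T$.

Let $Y_\ell(u)$ be the partly unobserved vector with entries $I\{f(u,w_i,\epsilon_i)\in S_\ell\}$. Under $P_t$ it agrees with $Y_\ell$ wherever $W_{tu}$ is nonzero. Hence
$$\hat\theta_{tu\ell}-\overline{Y_\ell(u)}=\langle Y_\ell(u),R_{tu}\rangle .\tag{3}$$
The vector $Y_\ell(u)$ does not depend on $t$. If no vector is correlated with many reweighted columns, then (2) shows that few predictors have large estimated effects, and (3) shows that few positions have large errors.

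The following algorithm constructs such weights from a lower bound $\nu\in(0,1/q]$ on the conditional probabilities. A polynomial is *multilinear* if it is affine in each coordinate.

**Algorithm 1. Reweighted screening at accuracy $\tau$.**

**Step 1.** For $j=1,\dots,p$ and $u\in\mathcal X$, form a multilinear polynomial $\Phi$ on $\mathbb R^n$ from columns $1,\dots,j-1$. Start from $R=0$. For $i=1,\dots,n$, evaluate $H_i=\partial\Phi/\partial R_i$ at the current $R$, and set
$$R_i=\begin{cases}I(x_{ij}=u)-1,&H_i>0,\\ \nu^{-1}I(x_{ij}=u)-1,&H_i\le0.\end{cases}$$
The result is $R_{ju}$. Some versions then *discard* a poorly balanced column by resetting $R_{ju}=0$.

**Step 2.** Compute (2) and $\hat\delta_j=\max_{u,u',\ell}|\hat\theta_{ju\ell}-\hat\theta_{ju'\ell}|$. Output $\mathcal A=\{j:\hat\delta_j>2\tau\}$.

Step 1 does not use the response. The choices of $\Phi$ are given with the corresponding results or their proofs.

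## 3 Theoretical Justification

Throughout, $p\ge2$ and $0<\tau\le1$. Unless stated otherwise, the positive constants $C,c$ depend only on $\nu,q,h$.

**Condition 3.1 (overlap at position $j$).** Almost surely, $x_j\in\mathcal X$ and $P(x_j=u\mid x_1,\dots,x_{j-1})\ge\nu$ for every $u\in\mathcal X$.

Let $\mathcal O$ be the set of positions that satisfy Condition 3.1. This set need not be known, and the other columns are unrestricted. The condition allows pervasive factors, and conditional probabilities too complicated to be learned from $n$ observations. For example, start from any law on $\mathcal X^p$ and independently replace each coordinate by a uniform level with probability $q\nu$. The resulting law has overlap at every position.

**Theorem 3.2.** There is a version of Algorithm 1 such that, for every law of $(x,w)$ and every link,
$$\sum_{t\in\mathcal O}P_t\big(\|\hat\theta_t-\theta\|_\infty>\tau\big)\le C\big(\tau^{-2}+pe^{-cn\tau^2}\big).\tag{4}$$
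The right side also bounds $|\mathcal A|$ for every data set. If $\delta>4\tau$, it bounds $\sum_{t\in\mathcal O}P_t(t\notin\mathcal A)$ as well.

The left side of (4) is a sum over positions, not an average. Once $n\ge C\tau^{-2}\log p$, only $O(\tau^{-2})$ positions can have a failure probability above any given constant. The proof is in Supplementary Material S.2. Conditioning on all true positions but one and taking a union bound gives sure screening.

**Corollary 3.3.** Let $y=F(x_{t_1},\dots,x_{t_s},\xi,\epsilon)$, where $\xi$ is unobserved and $F$ and the law of $(x,\xi)$ are arbitrary. Draw $t_1,\dots,t_s$ uniformly without replacement from $\mathcal O$. Let $\delta_a$ be the mean effect of the $a$th argument, with the other true predictors and $\xi$ as background. If $n\ge C\tau^{-2}\log p$, then $|\mathcal A|\le C\tau^{-2}$ and
$$P\big(t_a\in\mathcal A\text{ for every }a\text{ with }\delta_a>4\tau\big)\ge1-\frac{Cs}{\tau^2(|\mathcal O|-s+1)} .$$

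For $s$ effects of order $s^{-1/2}$, the sample size is $O(s\log p)$ and the selected model has size $O(s)$. The failure probability is $O(s^2/p)$ when all positions have overlap.

The next theorem shows that the orders in Theorem 3.2 cannot be improved by any method, randomized or not.

**Theorem 3.4.** Let $q=h=2$, $\tau\le1/100$ and $K=\min\{\lfloor(64\tau)^{-2}\rfloor,\lfloor p/2\rfloor\}$. Consider models (1) in which the predictors are independent fair signs, $w$ may be unobserved, and $\sigma\le12\tau$.

(a) For every estimator, some such model has
$$\sum_tP_t(\|\hat\theta_t-\theta\|_\infty>\tau)\ge\max\{K/2,\ pe^{-36n\tau^2}/4\}.$$

(b) For every screening rule with $|\mathcal A|\le m\le p/4$, some such model has $\delta>4\tau$ and $\sum_tP_t(t\notin\mathcal A)\ge K/2$. If also $m\le K/2$ or $36n\tau^2\le\log\{p/(4m)\}$, the sum can be made at least $p/4$.

The exponential term in (a) comes from a randomized experiment with no background. The term $K/2$ comes from confounding and persists for every $n$. By (b), when $\tau^{-2}$ and $m$ are at most $p^{1-c}$, screening at most positions requires both $m\gtrsim\tau^{-2}$ and $n\gtrsim\tau^{-2}\log p$. The proof is in S.3.

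A true predictor can have mean effect zero even under independence. It must then be found through interactions, or after conditioning on predictors already found. To treat this case, consider
$$y=F(x_{t_1},\dots,x_{t_s},\epsilon),\tag{5}$$
and let $\tilde y$ be the slice label of the response.

**Condition 3.5 (full overlap).** All predictors take values in $\mathcal X$, and $P(x_j=u\mid x_l,\ l\ne j)\ge\nu$ for all $j$ and $u$.

**Condition 3.6 (order $k$ under independence).** Let $z_1,\dots,z_s$ be any independent variables on $\mathcal X$ with all point probabilities at least $\nu$, and let $y=F(z,\epsilon)$. For every $A\subsetneq\{1,\dots,s\}$, there is a set $J$ disjoint from $A$, with $|J|\le k$, such that $\tilde y$ and $z_J$ are dependent given $z_A$.

Condition 3.6 concerns only the link. It says that, for independent predictors, a stepwise search adding up to $k$ variables at a time never stalls. The smallest such $k$ is a version of the leap of Abbe, Boix-Adserà and Misiakiewicz (2023) and Joshi, Misiakiewicz and Srebro (2024), maximized over product laws. Every link whose slice probabilities depend on all its arguments satisfies the condition for some $k\le s$.

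**Theorem 3.7.** Fix $\alpha>0$ and a link satisfying Condition 3.6. There is an algorithm that uses $O(\log p)$ observations and $O(p^{2k}\log p)$ arithmetic operations and has the following property. For every design satisfying Condition 3.5, if the positions in (5) are drawn uniformly without replacement, it returns exactly $\{t_1,\dots,t_s\}$ with probability at least $1-\alpha$. The implied constants depend only on the link, the slicing, $\nu$ and $\alpha$.

The exponent of $p$ depends on neither $s$ nor the design. The cost is at most of the order of the square of the cost of scanning all sets of $k$ predictors. The proof is in S.4.

## 4 Implementation Issues

The polynomial used for Theorem 3.2 has exponentially many terms. We give two efficient alternatives and then discuss continuous predictors.

### 4.1 Estimate the effects in one pass

For a fixed level $u$, let $\mathbf A_j=(\nu^2/n)\sum_{l\le j}R_{lu}R_{lu}^T$. At column $j$, take
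$$\Phi(R)=\sum_{i\ne i'}\big(e^{\mathbf A_{j-1}}\big)_{ii'}R_iR_{i'},\tag{6}$$
and discard nothing. This balances the new column against the leading left singular vectors of the reweighted columns already processed. It needs one pass over the columns, with one $n\times n$ eigendecomposition per column and level. Its cost is therefore linear in $p$.

**Theorem 4.1.** Assume Condition 3.1 at every position. With the choice (6), for every background and link,
$$\frac1p\sum_{t=1}^pE_t\|\hat\theta_t-\theta\|_\infty^2\le C\Big(\frac1n+\frac{\log n}{p}\Big).$$

Theorem 3.4(a) with $\tau=\min(n,p)^{-1/2}/100$ gives the lower bound $c(n^{-1}+p^{-1})$ in the binary case. For $p\ge n\log n$, the estimator thus attains the root-$n$ rate on average over positions, with no upper limit on $p$. The proof is in S.5.

### 4.2 Screen in polynomial time

In polynomial time we can make the pairwise inner products of the reweighted columns of order $\sqrt{\log p/n}$. By itself, this gives accuracy only of order $(\log p/n)^{1/4}$, which requires $n\gtrsim s^2\log p$ for effects of size $s^{-1/2}$.

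To do better, we regress a randomly smoothed slice indicator on the reweighted columns and debias the fit, in the spirit of Zhang and Zhang (2014). The penalty is the hyperbolic entropy of Ghai, Hazan and Singer (2020). We show that its fitted coefficients are stable in $\ell_1$ without any eigenvalue condition.

**Theorem 4.2.** Given $\kappa\ge1$, suppose that
$$n\ge C\kappa^2\tau^{-2}\log^2p .$$
There is a randomized polynomial-time estimator such that, for every law of $(x,w)$ and every link with $\sigma\le\kappa\tau$,
$$\sum_{t\in\mathcal O}P_t(\|\hat\theta_t-\theta\|_\infty>\tau)\le C\tau^{-2}.$$
The set $\mathcal A=\{j:\hat\delta_j>2\tau\}$ always has size at most $C\tau^{-2}$. If $\delta>4\tau$, then $\sum_{t\in\mathcal O}P_t(t\notin\mathcal A)\le C\tau^{-2}$.

The models in Theorem 3.4 have $\sigma\le12\tau$. For a fixed $\kappa\ge12$, the model size and the number of exceptional positions are therefore optimal, and the sample size is optimal within a factor $\log p$.

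In an index model whose slice probabilities are Lipschitz in the indices, $\sigma$ is at most a constant times the norm of the predictor's coefficients. Thus $O(s\log^2p)$ observations suffice when the coefficients and the mean effects are of order $s^{-1/2}$. For an arbitrary link, one may always take $\kappa=1/\tau$. The proof is in S.6.

### 4.3 Slice continuous predictors

Round the predictors to $q$ levels, and impose Condition 3.1 on the rounded design. Suppose that rounding the first argument of $f$ changes each slice probability by at most $\Delta$, for every $w$. Then (4) holds with $2\tau+2\Delta$ in place of $\tau$ on its left side. This is verified at the end of S.2.

## 5 Discussion

The weighted leverage score rests on the idea that a design can be transformed to act like an independent one. For discrete predictors with overlap, this can be done at almost every position, without elliptical symmetry or spectral assumptions. The price is a set of exceptional positions whose size does not grow with $p$ once $n\ge C\tau^{-2}\log p$.

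The results have limits. The link must be fixed before the position is chosen, and no guarantee is given for a particular position named in advance. The screening set may contain redundant predictors. The constants in Theorem 3.7 grow rapidly with $s$. We do not know whether polynomial time can attain (4) when $\sigma$ is much larger than $\tau$, or whether the exponent $2k$ can be reduced to $k$.

## Supplementary Material

We write $r_{ju}=\nu R_{ju}\in[-1,1]^n$. Products of vectors are taken entrywise. All the models $P_t$ are realized on one probability space, using the same $(\mathbf x_i,w_i,\epsilon_i)$. In particular, the weights are the same for every $t$.

### S.1 Two lemmas on the weights

**Lemma S.1.** Let $j\in\mathcal O$, and let the coefficients of $\Phi$ be bounded functions of columns $1,\dots,j-1$. Before any discarding, the conditional expectation of $\Phi(R_{ju})$ given those columns is at most $\Phi(0)$.

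*Proof.* By multilinearity, step $i$ changes $\Phi$ by exactly $H_iR_i$. Condition on the earlier columns and on $x_{1j},\dots,x_{i-1,j}$. This determines $H_i$. Since the rows are independent, the conditional probability that $x_{ij}=u$ is at least $\nu$. If $H_i>0$, then $R_i\le0$. If $H_i\le0$, then $R_i$ has nonnegative conditional mean. In both cases the increment has nonpositive conditional mean. ∎

For $0<\rho\le1$ and $v,r\in[-1,1]^n$, put
$$M_\rho(v,r)=\prod_{i=1}^n(1+\rho v_ir_i/2)>0 .$$
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\langle v,r\rangle>\rho\quad\Longrightarrow\quad M_\rho(v,r)\ge e^{n\rho^2/4}.\tag{S1}$$

**Lemma S.2.** Let $j\in\mathcal O$, and let $\mathcal V\subset[-1,1]^n$ consist of at most $N$ vectors determined by the earlier columns. Run Step 1 with $\Phi(R)=\sum_{v\in\mathcal V}\{M_\rho(v,\nu R)+M_\rho(-v,\nu R)\}$. This takes $O(nN)$ operations, and
$$P\Big(\max_{v\in\mathcal V}|\langle v,r_{ju}\rangle|>\rho\Big)\le2Ne^{-n\rho^2/4}.$$

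*Proof.* We have $\Phi(0)\le2N$. Apply Lemma S.1, (S1) and Markov's inequality. Each $H_i$ is computed from the running products. ∎

### S.2 Proof of Theorem 3.2

Put $\rho=\nu\tau/2$ and $L=n\rho^2/12$. If $L<1$, all the claims are trivial, because $p\le e\cdot pe^{-L}$. Assume $L\ge1$, fix $u$, and write $r_j=r_{ju}$.

Let $\mathcal G=\{0,1\}^n\cup\{0,-1\}^n$, and set $\Lambda_0(g)=1$ for $g\in\mathcal G$. At column $j$, use
$$\Phi(R)=\frac{\sum_{g}\Lambda_{j-1}(g)M_\rho(g,\nu R)}{\sum_g\Lambda_{j-1}(g)} .$$
If the final value of $\Phi$ exceeds $e^L$, discard the column and set $\Lambda_j=\Lambda_{j-1}$. Otherwise set
$$\Lambda_j(g)=\Lambda_{j-1}(g)\{1+e^{-2L}M_\rho(g,r_j)\}.$$
Since $\Phi(0)=1$, Lemma S.1 shows that a column in $\mathcal O$ is discarded with probability at most $e^{-L}$.

Each column multiplies $\sum_g\Lambda(g)$ by at most $1+e^{-L}$. Hence, for every data set,
$$\sum_g\Lambda_p(g)\le2^{n+1}\exp(pe^{-L}).$$
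No column decreases $\Lambda(g)$. By (S1), a column with $\langle g,r_j\rangle>\rho$ multiplies it by at least $e^L$. Applying this to $g$ and $-g$, we obtain, simultaneously for all $g\in\{0,1\}^n$,
$$\#\{j:|\langle g,R_{ju}\rangle|>\tau/2\}\le\frac{2\{(n+1)\log2+pe^{-L}\}}{L}\le\frac{134}{\nu^2\tau^2}+2pe^{-L}.\tag{S2}$$

If $\hat\delta_j>2\tau$, then $|\langle Y_\ell,R_{ju}\rangle|>\tau$ for some $u$ and $\ell$. Thus (S2) bounds $|\mathcal A|$.

By (3), the event $|\hat\theta_{tu\ell}-\theta_{u\ell}|>\tau$ under $P_t$ requires one of three events.

- Column $t$ is discarded at level $u$. For $t\in\mathcal O$, this has probability at most $e^{-L}$.
- We have $|\overline{Y_\ell(u)}-\theta_{u\ell}|>\tau/2$. By Hoeffding's inequality, this has probability at most $2e^{-n\tau^2/2}$.
- We have $|\langle Y_\ell(u),R_{tu}\rangle|>\tau/2$. Since $Y_\ell(u)$ does not depend on $t$, (S2) bounds the number of such $t$ for every realization.

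Summing over $t,u,\ell$ proves (4). Finally, $\delta>4\tau$ and $\|\hat\theta_t-\theta\|_\infty\le\tau$ imply $t\in\mathcal A$. ∎

For Section 4.3, let $Y'_\ell$ be the slice indicator generated from the rounded predictor. The theorem applies to $Y'_\ell$, and the two estimates differ by $\langle Y_\ell-Y'_\ell,1+R_{tu}\rangle$. Given the design and the backgrounds, this is an average of independent terms bounded by $1/\nu$. Its mean is at most $\Delta(1+\langle 1,R_{tu}\rangle)$ in absolute value. By (S2) with $g=1$, this is at most $2\Delta$ outside the allowed number of positions. Hoeffding's inequality bounds the probability of a further deviation $\tau$ by $2e^{-n\nu^2\tau^2/2}$.

### S.3 Proof of Theorem 3.4

Take $\mathcal X=\{-1,1\}$ and $y\in\{0,1\}$. Let $\mu_u(w)$ be the probability that $f(u,w,\epsilon)=1$ given $w$. Write $N_J=\sum_{j\in J}x_j$, and define
$$\psi(v)=\tfrac12-\max\{-\tfrac18,\min(\tfrac18,3\tau v)\},$$
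$$G(v)=\tfrac12\{\psi(v-1)+\psi(v+1)\},\qquad D(v)=\tfrac12\{\psi(v-1)-\psi(v+1)\}.$$
Then $|G-\frac12|\le\frac18$ and $0\le D\le3\tau$, with $D(v)=3\tau$ for $|v|\le1/(32\tau)$. Chebyshev's inequality gives
$$2\,E D(N_J)\ge4.5\tau\qquad\text{whenever }|J|\le K.\tag{S3}$$
Below, $J$ is a uniformly random set of size $K$, $t$ is uniform in $J$, and $J'=J\setminus\{t\}$. Given $J'$, the position $t$ is uniform among the other $p-K+1\ge p/2$ positions.

*Confounding.* Given $x$, let $w=(\zeta_1,\zeta_2)$ consist of independent signs with means $4G(N_J)-2$ and $D(N_J)/(6\tau)$. Put
$$\mu_u(w)=\tfrac12+\tfrac14\zeta_1+6\tau\zeta_2u .$$
This model depends only on $J$. It has $\sigma=12\tau$, and $\delta>4\tau$ by (S3). For $t\in J$,
$$P_t(y=1\mid x)=G(N_J)+D(N_J)x_t=\psi(N_{J'}).$$
The law of the data therefore depends only on $J'$. A rule of size $m\le p/4$ retains $t$ with average probability at most $1/2$. Hence some $J$ has $\sum_{t\in J}P_t(t\notin\mathcal A)\ge K/2$.

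For estimation, compare with the model $w=N_{J'}$, $\mu_u(w)=\psi(w)$. It depends only on $J'$, gives the same law of the data, and has $\delta=\sigma=0$. An estimate cannot be within $\tau$ of both tables, so one of the two families has average failure probability at least $1/2$. For some model, the sum over positions is then at least $\min(K,p-K+1)/2=K/2$.

*Model size.* Take $w=N_{J'}$ and $\mu_u(w)=\psi(w+u)$. Then $\sigma\le6\tau$, and $\delta>4\tau$ by (S3). The law of the data now depends only on $J$, so $t$ is retained with average probability at most $m/K$. If $m\le K/2$, some $J'$ has $\sum_{t\notin J'}P_t(t\notin\mathcal A)\ge p/4$.

*Sample size.* Take no background and $\mu_u=\frac12+3\tau u$, so that $\delta=\sigma=6\tau$. Let $P_0$ be the law under $\mu_u\equiv\frac12$. Then
$$E_0(dP_t/dP_0)^2=(1+36\tau^2)^n\le e^{36n\tau^2}.$$
By Cauchy–Schwarz and Jensen's inequality,
$$\frac1p\sum_tP_t(t\in\mathcal A)\le\big(e^{36n\tau^2}m/p\big)^{1/2}.$$
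This is at most $1/2$ when $36n\tau^2\le\log\{p/(4m)\}$, which completes (b).

Also, $\mathrm{KL}(P_t\|P_0)\le36n\tau^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test $\hat\delta_t>2\tau$ and sum over $t$. One of the two links has total failure probability at least $pe^{-36n\tau^2}/4$, which completes (a). ∎

### S.4 Proof of Theorem 3.7

We use the following counting fact.

**(S4)** Suppose that a family of vectors in $[-1,1]^n$ has pairwise inner products at most $\rho$ in absolute value. For any $z\in[-1,1]^n$, fewer than $1/\rho$ of its members $v$ satisfy $|\langle z,v\rangle|>\sqrt{2\rho}$.

Indeed, adding $N\ge1$ such members with suitable signs gives $N\sqrt{2\rho}<(N+N^2\rho)^{1/2}$.

Steps 1–5 construct a list of bounded size containing the support. We may assume that $p$ is large, since otherwise all predictors form such a list. We may also draw positions independently, because collisions among boundedly many draws have probability $O(1/p)$.

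**Step 1: a uniform signal under independence.** For a function $\Theta$ on $\mathcal X^J$, its *mixed difference* at $(u,u')$ is
$$\sum_{I\subset J}(-1)^{|I|}\Theta(u'_I,u_{J\setminus I}).$$
Fix a product law $\pi$ and a set $A$ as in Condition 3.6, and choose $J$ minimal. For some $v$ and $\ell$, the function
$$\Theta(u)=P_\pi(\tilde y=\ell\mid z_A=v,\ z_J=u)$$
is not constant. By minimality, averaging its mixed difference over $u'\sim\pi_J$ gives $\Theta(u)-E_\pi\Theta(z_J)$. Some mixed difference is therefore nonzero.

The admissible product laws form a compact set, and mixed differences are continuous in $\pi$. Hence there is $\gamma\in(0,1]$ such that, for every $\pi$ and $A$, some such mixed difference with $1\le|J|\le k$ has absolute value at least $4\gamma$.

**Step 2: conditioning on random columns.** We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Draw $m$ uniformly from $\{0,\dots,M-1\}$, and let $D_0$ consist of $m$ independent uniform positions.

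Let $\mathcal H_m$ be the average entropy of a random predictor given $m$ random predictors. This sequence is nonincreasing and lies in $[0,\log q]$. Consider the law of $(x_{t_1},\dots,x_{t_s})$ given $x_{D_0}$. For a given $m$, its expected Kullback–Leibler divergence from the product of its marginals is
$$s\mathcal H_m-\sum_{a=0}^{s-1}\mathcal H_{m+a}\le s(\mathcal H_m-\mathcal H_{m+s}).$$
The average over $m$ is at most $s^2\log q/M$.

Choose $M$ to be a large constant. By the Markov and Pinsker inequalities, with probability at least $1-\alpha/2$ there is a pattern $v_0$ of $x_{D_0}$ for which this conditional law is within total variation $\gamma\nu^s2^{-k-1}$ of the product $\pi$ of its marginals. In the absence of collisions, $\pi$ is admissible by Condition 3.5. After further conditioning on the values of any set of true predictors, the distance is at most $\gamma2^{-k}$, since each such event has $\pi$-probability at least $\nu^s$.

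**Step 3: the scan.** Define $\rho$ by $\sqrt{2\rho}=\gamma(\nu/2)^k/k$. A scan is specified by a set $D$ of at most $M+s$ columns and a pattern of $x_D$. It takes the first $n_0=\lceil C_0\log p\rceil$ rows showing that pattern, and all its inner products refer to these rows.

The columns outside $D$ are reweighted by Lemma S.2. The family $\mathcal V$ consists of all products of at most $2k-1$ vectors $r_{lu}$ from distinct earlier columns, including the empty product. The scan flags every nonempty set $E$ of at most $k$ columns for which some $\ell,u,u'$ give
$$\Big|\Big\langle Y_\ell,\prod_{j\in E}(R_{ju_j}-R_{ju'_j})\Big\rangle\Big|>\gamma .\tag{S5}$$
It takes $O(p^{2k}\log p)$ operations.

Every pattern has probability at least $\nu^{M+s}$, and the conditional design still has overlap. There are at most $(pq+1)^{M+s}$ possible scans. For $C_0$ and $n/n_0$ sufficiently large constants, Chernoff's bound, Lemma S.2 and a union bound give the following event with probability $1-o(1)$. Every possible scan has enough rows and satisfies
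$$\Big|\Big\langle1,\prod_{j\in E}r_{ju_j}\Big\rangle\Big|\le\rho\qquad\text{for all }u\text{ and all }E\text{ outside }D\text{ with }1\le|E|\le2k.\tag{S6}$$
This event depends only on the design. We work on it from now on, and the algorithm stops if a scan violates it.

**Step 4: a scan flags boundedly many sets.** Expanding (S5) shows that a flagged set has $|\langle Y_\ell,\prod_{j\in E}r_{ju_j}\rangle|>\sqrt{2\rho}$ for some $\ell$ and $u$.

Put $N=\lceil hq^k/\rho\rceil$. By the sunflower lemma (Erdős and Rado, 1960), any family of more than $b!(N-1)^b$ distinct sets of size $b$ contains $N$ sets whose pairwise intersections all equal one core. Suppose that the flagged sets contained such a family. At least $1/\rho$ of its members would share $\ell$ and the levels on the core.

By (S6), the products over their disjoint remainders have pairwise inner products at most $\rho$ in absolute value. This contradicts (S4), with $z$ equal to $Y_\ell$ times the product over the core. Thus at most $k\cdot k!N^k$ sets are flagged.

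**Step 5: each round finds a new true predictor.** Start with an empty list and perform $s$ rounds. In each round, scan $D_0\cup D_1$ for every subset $D_1$ of the current list with $|D_1|<s$, and for every pattern. Add all columns in flagged sets to the list. By Step 4, the list size and the number of scans are bounded independently of $p$.

Fix disjoint sets of arguments $A$ and $J$ with $|J|\le k$, and a pattern on $D_0\cup\{t_a:a\in A\}$. On the rows of this scan, let $Y_\ell(u)$ be the slice indicator obtained by setting the arguments in $J$ equal to $u$. Define
$$\hat\Theta(u)=\Big\langle Y_\ell,\prod_{a\in J}W_{t_au_a}\Big\rangle=\Big\langle Y_\ell(u),\prod_{a\in J}W_{t_au_a}\Big\rangle .$$
For $E=\{t_a:a\in J\}$, the inner product in (S5) is a mixed difference of $\hat\Theta$. Telescoping gives
$$\hat\Theta(u)-\overline{Y_\ell(u)}=\sum_{a\in J}\Big\langle Y_\ell(u)\prod_{b\in J,\ b<a}W_{t_bu_b},\ R_{t_au_a}\Big\rangle .$$
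In the $a$th term, neither the first vector nor the scan's rows and weights depend on $t_a$. By (S4) and (S6), this term exceeds $\nu^{-k}\sqrt{2\rho}=\gamma2^{-k}/k$ in absolute value for fewer than $1/\rho$ values of $t_a$. This has probability $O(1/p)$.

By Hoeffding's inequality, $\overline{Y_\ell(u)}$ differs from its mean $\Theta^*(u)$ by less than $\gamma2^{-k}$ with probability $1-o(1)$. There are boundedly many choices of $A,J,u,\ell$ and the pattern. So, with probability $1-o(1)$, every mixed difference of $\hat\Theta$ differs from that of $\Theta^*$ by less than $2\gamma$, for all these choices at once.

Now let $A$ index the true predictors already in the list, and suppose that some are missing. Take $v_0$ and $\pi$ from Step 2, and $J,v,\ell$ from Step 1. For the pattern $(v_0,v)$, Step 2 gives $\|\Theta^*-\Theta\|_\infty\le\gamma2^{-k}$. Some mixed difference of $\Theta^*$ is therefore at least $3\gamma$ in absolute value, and $\{t_a:a\in J\}$ is flagged. After $s$ rounds, the list contains the support.

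**Step 6: removing redundant predictors.** Use fresh observations to estimate the slice probabilities given each pattern of the list. The list has bounded size, so all pattern probabilities are bounded below. A bounded number of observations makes every error smaller than $\gamma$ with probability at least $1-\alpha/4$.

Changing a redundant coordinate leaves the true slice probabilities unchanged. By Step 1, with $A$ omitting one argument, changing a true coordinate can alter one of them by at least $4\gamma$. Keep the coordinates that can alter an estimate by more than $2\gamma$. For large $p$, the total failure probability is at most $3\alpha/4+o(1)\le\alpha$. For bounded $p$, only this step is needed. ∎

### S.5 Proof of Theorem 4.1

Fix $u$ and write $R_j=R_{ju}$. By Lemma S.1, the off-diagonal part of $R_j^Te^{\mathbf A_{j-1}}R_j$ has nonpositive conditional mean. The diagonal part is at most $\nu^{-2}\operatorname{tr}e^{\mathbf A_{j-1}}$.

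The matrix $\mathbf B=(\nu^2/n)R_jR_j^T$ has eigenvalues in $[0,1]$, so $e^{\mathbf B}\preceq \mathbf I+2\mathbf B$. Following Ahlswede and Winter (2002), we apply the Golden–Thompson inequality $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ for symmetric matrices. It gives
$$E\operatorname{tr}e^{\mathbf A_j}\le(1+2/n)\,E\operatorname{tr}e^{\mathbf A_{j-1}} .$$
By Jensen's inequality, $E\lambda_{\max}(\mathbf A_p)\le\log n+2p/n$.

For every $g\in\{0,1\}^n$, we have $\sum_j\langle g,R_j\rangle^2\le\nu^{-2}\lambda_{\max}(\mathbf A_p)$. Taking $g=Y_\ell(u)$ in (3), and using $\operatorname{var}\overline{Y_\ell(u)}\le1/(4n)$, gives
$$\frac1p\sum_tE_t(\hat\theta_{tu\ell}-\theta_{u\ell})^2\le\frac2{\nu^2}\Big(\frac{\log n}p+\frac2n\Big)+\frac1{2n}.$$
Sum over $u$ and $\ell$. ∎

### S.6 Proof of Theorem 4.2

**Lemma S.3.** Let $\|r_j\|\le1$ and $|\langle r_j,r_l\rangle|\le\rho$ for $j\ne l$. Fix $\lambda\in(0,1]$ and put $\eta=\lambda/\log p$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(b)=\eta\operatorname{arsinh}(p^2b)$. For $\|z\|\le1$, let $b(z)$ minimize
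$$\tfrac12\Big\|z-\sum_lb_lr_l\Big\|^2+\sum_l\varphi(b_l),$$
and put $\Psi_j(z)=\langle z-\sum_{l\ne j}b_l(z)r_l,\ r_j\rangle$. Then:

(a) $|\Psi_j(z)|\le5\lambda$ for all but at most $2\lambda^{-2}$ indices $j$.

(b) For every $j$ and all $z,z'$ of norm at most one,
$$|\Psi_j(z)-\Psi_j(z')-\langle z-z',r_j\rangle|\le\rho\lambda^{-1}\sqrt{\log p}\,\|z-z'\| .$$

*Proof.* Write $b=b(z)$ and $v=\sum_lb_lr_l$. Stationarity gives $\varphi'(b_l)=\langle z-v,r_l\rangle$, so
$$\sum_lb_l\varphi'(b_l)=\langle z-v,v\rangle\le\tfrac14 .$$
Every summand is nonnegative, and $|\varphi'(b_l)|\ge\lambda$ when $|b_l|\ge1/p$. Hence
$$\|b\|_1\le1+\frac1{4\lambda}\le\frac5{4\lambda}.$$
At most $2\lambda^{-2}$ indices therefore have $|b_j|>\lambda$. For the others,
$$|\Psi_j(z)|=\big|\varphi'(b_j)+b_j\|r_j\|^2\big|\le\eta\log(3p^2)+\lambda\le5\lambda .$$
This proves (a).

Let $b'$ and $v'$ correspond to $z'$. Since $\varphi''(a)\ge\eta/(|a|+p^{-2})$,
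$$\eta\sum_l\frac{(b_l-b_l')^2}{|b_l|+|b'_l|+p^{-2}}\le\sum_l(b_l-b'_l)\{\varphi'(b_l)-\varphi'(b'_l)\}.$$
By stationarity, the right side equals $\langle z-z',v-v'\rangle-\|v-v'\|^2$, which is at most $\|z-z'\|^2/4$. The denominators on the left sum to at most $3/\lambda$. Cauchy–Schwarz now gives
$$\|b-b'\|_1\le\lambda^{-1}\sqrt{\log p}\,\|z-z'\|.$$
The left side of (b) is at most $\rho\|b-b'\|_1$. ∎

**The estimator.** Put
$$\lambda=\frac{\nu\tau}{100},\qquad \rho=\frac{\nu\lambda}{100\kappa\sqrt{\log p}} .$$
For each $u$, apply the rule of Lemma S.2 with $\mathcal V=\{r_{lu}:l<j\}$. Discard a column if one of these inner products exceeds $\rho$ in absolute value. The hypotheses of Lemma S.3 then hold for every data set. A column in $\mathcal O$ is discarded with probability at most $2pe^{-n\rho^2/4}\le1/p$.

For each slice $\ell$, independently draw $Z_i\in[0,1]$ with density $v\mapsto1+(Y_{i\ell}-\frac12)(2v-1)$. With $\Psi_j$ formed from the columns $r_{lu}$, define
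$$\hat\theta_{ju\ell}=6\{\bar Z+\Psi_j(Z)/\nu\}-\tfrac52 .$$
The same $Z$ is used for all levels $u$. Hence $\hat\delta_j>2\tau$ implies $|\Psi_j(Z)|>\nu\tau/6>16\lambda$ for some $u$ and $\ell$. Lemma S.3(a) gives $|\mathcal A|\le2qh\lambda^{-2}$.

**The error.** Fix $u$ and $\ell$. For $\mu\in[0,1]$, let $Q(\mu,\cdot)$ be the quantile function of the density $1+(\mu-\frac12)(2v-1)$ on $[0,1]$. This density has mean $5/12+\mu/6$ and is at least $1/2$. The derivative of its distribution function in $\mu$ is $v^2-v$, so $|\partial Q/\partial\mu|\le1/2$.

Using independent uniform variables $U_i$, we may realize the joint law of the design and $Z$ under $P_t$ by $Z_i=Q(\mu_{x_{it}\ell}(w_i),U_i)$. Put
$$Z_i^u=Q(\mu_{u\ell}(w_i),U_i),$$
which does not depend on $t$. Then $6EZ^u_i-\frac52=\theta_{u\ell}$.

Let $\hat\sigma^2$ be the sample mean of the $[0,1]$-valued variable whose expectation defines $\sigma^2$. We have $\|Z-Z^u\|\le\hat\sigma/2$ and $Ee^{n\hat\sigma^2}\le e^{(e-1)n\sigma^2}$. By the Markov and Hoeffding inequalities,
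$$\|Z-Z^u\|\le\kappa\tau\qquad\text{and}\qquad\big|6\overline{Z^u}-\tfrac52-\theta_{u\ell}\big|\le\tau/2$$
hold except with probability $e^{-2n\kappa^2\tau^2}+2e^{-n\tau^2/72}\le1/p$.

Suppose that they hold and that column $t$ is not discarded. The vector $Z-Z^u$ vanishes where $x_{it}=u$, and $r_{tu}$ equals $-\nu$ on all other rows. Thus
$$\langle Z-Z^u,r_{tu}\rangle=\nu(\overline{Z^u}-\bar Z).$$
By Lemma S.3(b) and the choice of $\rho$,
$$\big|\bar Z+\Psi_t(Z)/\nu-\overline{Z^u}\big|\le\{|\Psi_t(Z^u)|+\lambda\}/\nu .$$
Since $Z^u$ does not depend on $t$, Lemma S.3(a) gives $|\Psi_t(Z^u)|\le5\lambda$ for all but $2\lambda^{-2}$ positions. At the remaining positions, the error is at most $36\lambda/\nu+\tau/2<\tau$. Summing over $t,u,\ell$ bounds the total failure probability by $qh(2\lambda^{-2}+2)$. The screening claim follows as in S.2.

**The cost.** On the $\ell_1$ ball of radius $2/\lambda$, which contains the minimizer, the Hessian of the objective has eigenvalues between $\eta\lambda/3$ and $p+\eta p^2$. Projected gradient descent therefore finds $b(Z)$ within $\ell_1$ distance $\lambda$ in polynomial time. This changes each $\Psi_j(Z)$ by at most $\lambda$. Both conclusions are unaffected, because $6\lambda<16\lambda$ and $42\lambda/\nu<\tau/2$. ∎
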